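\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{titlesec}
\usepackage{hyperref}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\bfseries}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diam}{diam}
\newcommand{\bs}{\boldsymbol}
\newcommand{\F}{\mathcal{F}_{n,k}}
\newcommand{\Rp}{R_{\mathrm{popul}}}
\newcommand{\Rt}{R_{\mathrm{train}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Short proofs of generalization and Bayes optimality\\ for thresholding after random projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-0.6in}

\begin{abstract}
Thresholding after random projection expands the data in monomials of degree at most $k$, projects it on $n$ random lines, and keeps the best one-dimensional threshold rule. Coupkova and Boutin proved two main results about this method. Its expected generalization gap on $N$ samples is at most $24(\sqrt{\ln n}+1.66)/\sqrt N$, and its best achievable error tends to the Bayes error as $k$ and $n$ grow. We give short, self-contained proofs of both, for arbitrary distributions. For the first, an exact recursion for a random walk replaces chaining and gives the smaller bound $\sqrt{8\ln(4n)/N}$. No maximal inequality or concentration theorem is quoted. For the second, one explicit polynomial replaces the theorems of Lusin and Stone--Weierstrass. We also show that the number of projections needed for a given accuracy stays bounded as the degree grows, so that $k$ and $n$ may tend to infinity at unrelated rates.
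\end{abstract}

\section{Introduction}

Suppose that we wish to sort the points of $\mathbb R^d$ into two classes, using $N$ labeled examples. One inexpensive procedure draws $n$ random polynomials of degree at most $k$, finds the best threshold for each, and keeps the polynomial that makes the fewest mistakes. Coupkova and Boutin \cite{CB} call this procedure \emph{thresholding after random projection}. They show that it generalizes well and that it can come arbitrarily close to the Bayes classifier. Our purpose is to prove these two statements with as little machinery as possible.

The first statement is \cite[Theorem 2]{CB}: the generalization gap $\Delta$ satisfies
\begin{align}\label{old}
E\Delta\leq \frac{24}{\sqrt N}\left(\sqrt{\ln n}+1.66\right).
\end{align}
It is proved there by inserting covering number estimates into Dudley's chaining bound. In Theorem \ref{gen} we instead bound a single exponential moment of $\Delta$, using only convexity and an induction on $N$. This improves (\ref{old}) by a factor of more than $8$. The same moment gives the tail bound \cite[Theorem 1]{CB}, with $N$ removed from its logarithm.

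The second statement is \cite[Corollary 4]{CB}: if the distribution is known, the error of the method converges in probability to the Bayes error as $k$ and $n$ go to infinity. The original proof approximates the Bayes rule by a continuous function, that function by a polynomial, and that polynomial by a random one, and finally truncates the distribution. But a classifier depends only on signs, so no values have to be approximated. In Theorem \ref{approx} we write down a polynomial with the correct signs on a large compact set, and we observe that having these signs is an open condition.

In \cite{CB}, and in Theorem \ref{approx}, the number $n$ is chosen after $k$. The statement can also be read as an unrestricted double limit, which is stronger. We prove this version in Section \ref{uniformsec}; to our knowledge it is new.

\section*{Related works}

\textbf{Uniform convergence for thresholds.} Symmetrization is classical \cite[Section 2.3]{VW}, and so is the fact that it turns thresholds into partial sums of a random walk; see for example \cite[Appendix C]{LB}. The closest argument to ours that we know is Zou's \cite[Lemma B.3]{Zou}. It uses symmetrization and a martingale to bound the gap for one feature by $7\sqrt{\ln(e/\delta)/N}$ with probability $1-\delta$. A union bound and an integration of the tail would then give the order of magnitude in (\ref{old}). We keep the symmetrization, and replace the martingale estimate and the passage between tails and expectations by one identity. Another route is to quote the Dvoretzky--Kiefer--Wolfowitz--Massart inequality \cite{Massart}, whose proof was shortened by Reeve \cite{Reeve} and Le Boudec \cite{LeBoudec}. This gives a better constant than ours, but leaves the work inside the quoted theorem. The recursion that we use is Lindley's \cite{Lindley}, and our test function is of a kind familiar from reflected random walks and queues; compare \cite{Kennedy}.\\
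\textbf{Approximation by random classifiers.} The observation that repeated draws eventually hit a neighborhood of a good direction is taken from \cite{YHB,CB}. The probability of success in one draw is a Rashomon ratio in the sense of \cite{CMB}. Our explicit polynomial is a signed sum of Landau's kernels \cite{Landau}.\\
\textbf{Margins and random polynomials.} It is known that a margin makes a random hyperplane useful regardless of the dimension \cite{Blum}. The Gaussian conditioning in Section \ref{uniformsec} is that of Langford and Shawe-Taylor \cite{LST}. What we add is a margin that does not shrink with the degree. Its construction is suggested by a standard fact about random polynomials in one variable: the low-order coefficients dominate for $|x|<1$ and the high-order ones for $|x|>1$ (see, e.g., \cite{DPSZ}).

\section{Preliminaries}

\subsection*{Notation}

Let $(\bs X,Y)$ have an arbitrary distribution on $\mathbb R^d\times\{-1,1\}$, let $\mu$ be the law of $\bs X$, and let $(\bs x_i,y_i)$, $1\le i\le N$, be independent copies of $(\bs X,Y)$. A classifier $f:\mathbb R^d\to\{-1,1\}$ has population error and training error
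\begin{align*}
\Rp(f)=P(f(\bs X)\neq Y),\qquad \Rt(f)=\frac1N\sum_{i=1}^N\mathbf 1(f(\bs x_i)\neq y_i).
\end{align*}
We set $\sign(0)=1$. The Bayes classifier is the Borel function $c(\bs x)=\sign E(Y\mid \bs X=\bs x)$, and $BE=\Rp(c)$ is the Bayes error. Clearly
\begin{align}\label{excess}
\Rp(f)\leq BE+\mu(f\neq c).
\end{align}
We write $\|\cdot\|$ for the Euclidean norm.

\subsection*{Description of the method}

Given $n$ and $k$, the method has three steps:
\begin{itemize}
\item[(1)] map $\bs x$ to the vector $\phi_k(\bs x)\in\mathbb R^{\tilde d}$ of all its monomials of degree at most $k$, where $\tilde d=\binom{d+k}{k}$;
\item[(2)] draw $\bs a_1,\dots,\bs a_n$ uniformly from the unit sphere of $\mathbb R^{\tilde d}$, independently of each other and of the data;
\item[(3)] among the threshold rules applied to one of the features $\bs a_j\cdot\phi_k(\bs x)$, select one with the least training error.
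\end{itemize}
We allow both orientations and both conventions at the threshold, so the hypothesis set is
\begin{align*}
\F=\big\{\bs x\mapsto \tau(\bs a_j\cdot\phi_k(\bs x)) : 1\le j\le n,\ \ \tau:\mathbb R\to\{-1,1\}\text{ monotone}\big\}.
\end{align*}
It contains the family of \cite{CB}, and our approximation results use only the rules $\sign(\bs a_j\cdot\phi_k)$, which belong to that family. Hence all our results apply to both. The generalization gap and the reducible error are
\begin{align*}
\Delta=\sup_{f\in\F}|\Rp(f)-\Rt(f)|,\qquad \mathcal E_{n,k}=\inf_{f\in\F}\Rp(f)-BE.
\end{align*}
Every rule is a pointwise limit of rules with rational thresholds, so these quantities and the suprema below are measurable.

\section{Generalization properties}

After symmetrization and sorting, each projection contributes the maximum of a simple random walk. We control this maximum through a function of it whose expectation can be computed exactly.

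\begin{theorem}\label{gen}
For every distribution, all $n,k,N\geq1$ and every $\delta\in(0,1)$,
\begin{align*}
E\Delta\leq\sqrt{\frac{8\ln(4n)}{N}}
\qquad\text{and}\qquad
P\left(\Delta\leq\sqrt{\frac{8\ln(4n/\delta)}{N}}\right)\geq1-\delta .
\end{align*}
\end{theorem}

\begin{proof}
It suffices to treat fixed directions $\bs a_1,\dots,\bs a_n$. Let $\lambda>0$.

\emph{Symmetrization.} Since $\mathbf 1(f(\bs x)\ne y)=(1-yf(\bs x))/2$ and $\F=-\F$, we have
$N\Delta=\frac12\sup_f\sum_i\big(y_if(\bs x_i)-E[Yf(\bs X)]\big)$.
Take an independent second sample $(\bs x_i',y_i')$ and independent fair signs $\sigma_i$. Then
\begin{align}\label{sym}
Ee^{\lambda N\Delta}
\leq E\sup_f\exp\Big(\frac\lambda2\sum_i\sigma_i\big(y_if(\bs x_i)-y_i'f(\bs x_i')\big)\Big)
\leq E\sup_f\exp\Big(\lambda\sum_i\sigma_if(\bs x_i)\Big).
\end{align}
The first step is Jensen's inequality; the signs may be inserted because exchanging $(\bs x_i,y_i)$ with $(\bs x_i',y_i')$ preserves the joint law. The second uses $e^{(u+v)/2}\le(e^u+e^v)/2$ and the fact that, given the data, each of $(\sigma_iy_i)_i$ and $(-\sigma_iy_i')_i$ is a sequence of independent fair signs.

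\emph{Sorting.} Let $M_N=\max_{0\le r\le N}(\sigma_1+\dots+\sigma_r)$. Fix the sample and sort it by each of the $n$ features, in increasing and in decreasing order. Every $f\in\F$ reads $(+,\dots,+,-,\dots,-)$ in one of these $2n$ orders. In that order, $\sum_i\sigma_if(\bs x_i)\le M+M'$, where $M$ is the largest initial sum of the $\sigma_i$ and $M'$ is the largest final sum of the $-\sigma_i$, empty sums included. Both have the law of $M_N$, and $e^{\lambda(M+M')}\le(e^{2\lambda M}+e^{2\lambda M'})/2$. Summing over the orders gives
\begin{align*}
Ee^{\lambda N\Delta}\leq 2n\,Ee^{2\lambda M_N}.
\end{align*}

\emph{Recursion.} Splitting off the first step shows that $M_N$ has the law of $\max(0,\sigma+M_{N-1})$, where $\sigma$ is an independent fair sign and $M_0=0$. The maximum with $0$ only changes the value $-1$ into $0$. The function
\begin{align*}
\psi(r)=e^{2\lambda r}+e^{-2\lambda(r+1)}
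\end{align*}
does not notice this change, because $\psi(-1)=\psi(0)$. Therefore
\begin{align*}
E\psi(M_N)=E\psi(\sigma+M_{N-1})=\cosh(2\lambda)\,E\psi(M_{N-1})=\dots=\cosh^N(2\lambda)\,\psi(0).
\end{align*}
As $e^{2\lambda r}\le\psi(r)$, $\psi(0)\le2$ and $\cosh(2\lambda)\le e^{2\lambda^2}$, we conclude that
\begin{align*}
Ee^{\lambda N\Delta}\leq 4n\,e^{2\lambda^2N}.
\end{align*}
Jensen's inequality gives $E\Delta\le \ln(4n)/(\lambda N)+2\lambda$, and $\lambda=\sqrt{\ln(4n)/(2N)}$ yields the first claim. Markov's inequality with $\lambda=t/4$ gives $P(\Delta>t)\le4ne^{-Nt^2/8}$, which is the second.
\end{proof}

\subsection{Comparison with the original bounds}

Theorem \ref{gen} implies (\ref{old}), because $\sqrt{8\ln(4n)}\le 2.83(\sqrt{\ln n}+1.18)$. Its tail bound is that of \cite[Theorem 1]{CB} with $16nN$ replaced by $4n$.

The remaining estimate $E\Delta\le\sqrt{2\ln(8nN)/N}$ of \cite[Corollary 1]{CB} can be read off from (\ref{sym}). The family produces at most $2nN$ sign patterns on the sample. Summing over them gives $Ee^{\lambda N\Delta}\le2nNe^{\lambda^2N/2}$, and Jensen's inequality gives $E\Delta\le\sqrt{2\ln(2nN)/N}$.

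\section{Approximation properties}

We now use the randomness of the directions. For $\bs a$ uniform on the unit sphere, let
\begin{align*}
p_k(\varepsilon)=P\big(\Rp(\sign(\bs a\cdot\phi_k))\leq BE+\varepsilon\big).
\end{align*}
The $n$ draws are independent, so
\begin{align}\label{draws}
P(\mathcal E_{n,k}>\varepsilon)\leq(1-p_k(\varepsilon))^n .
\end{align}
It remains to show that $p_k(\varepsilon)$ is positive. We need one standard fact, inner regularity: the $\mu$-measure of a Borel subset of $\mathbb R^d$ is the supremum of the measures of its compact subsets.

\begin{theorem}\label{approx}
For every distribution and every $\varepsilon\in(0,1)$ there is an $m$ such that, for each $k\ge m$,
\begin{align*}
P(\mathcal E_{n,k}>\varepsilon)\xrightarrow{n\to\infty}0 .
\end{align*}
\end{theorem}

\begin{proof}
Choose compact sets $K_\pm\subset\{c=\pm1\}$ whose union $K$ has $\mu(K)>1-\varepsilon$. They are disjoint, so for some $\rho>0$ every point of $K_+$ is at distance at least $2\rho$ from every point of $K_-$. Cover $K$ by balls of radius $\rho$ with centers $\bs b_1,\dots,\bs b_J\in K$, take $D\geq\max(\diam K,2\rho)$, and put
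\begin{align*}
q(\bs x)=\sum_{i=1}^J c(\bs b_i)\left(D^2-\|\bs x-\bs b_i\|^2\right)^{\ell}.
\end{align*}
For $\bs x\in K$ all the brackets are nonnegative. Some center lies within $\rho$ of $\bs x$ and so has the same class as $\bs x$, while all centers of the other class are at least $2\rho$ away. Hence, for $\ell$ large enough,
\begin{align*}
c(\bs x)q(\bs x)\geq(D^2-\rho^2)^\ell-J(D^2-4\rho^2)^\ell>0\qquad\text{for all }\bs x\in K .
\end{align*}
Let $m=2\ell$ and $k\ge m$. The vectors $\bs a$ for which $\bs a\cdot\phi_k$ is positive on $K_+$ and negative on $K_-$ form a cone. This cone is open because $K_\pm$ are compact, and it contains the coefficient vector of $q$. It therefore meets the unit sphere in a set of positive measure. Thus $p_k(\varepsilon)>0$ by (\ref{excess}), and (\ref{draws}) completes the proof.
\end{proof}

This is \cite[Corollary 4]{CB}, with no assumption on densities, moments or support. The linear case \cite[Theorem 3]{CB} needs only the last paragraph of the proof. Indeed, if the Bayes rule is $\sign q$ for a nonzero affine $q$ and $\mu$ has a density, we can choose $K_\pm\subset\{\pm q>0\}$ and $m=1$.

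We did not use the intermediate results \cite[Theorems 4 and 5]{CB} on uniform approximation, but the same observation recovers them. Let $g$ be continuous on a compact set $K$. The vectors $\bs a$ with $\max_K|t\,\bs a\cdot\phi_k-g|<\varepsilon$ for some $t>0$ form an open cone, which is nonempty for large $k$ by the Weierstrass theorem. (The proofs in \cite{CB} also use such a factor $t$.) A measurable Boolean function is continuous on a set $K_+\cup K_-$ chosen as above, now with respect to Lebesgue measure on its compact domain.

\section{A number of projections that suffices for all large degrees}\label{uniformsec}

The two results of \cite{CB} are now proved. However, the proof of Theorem \ref{approx} leaves open the possibility that $p_k(\varepsilon)\to0$ as the dimension $\tilde d$ grows, which would force $n$ to grow with $k$. We rule this out by multiplying $q$ by a positive polynomial that keeps pace with $\|\phi_k\|$.

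\begin{theorem}\label{uniform}
For every distribution and every $\varepsilon\in(0,1)$ there are $m$ and $p>0$ such that
\begin{align*}
P(\mathcal E_{n,k}>\varepsilon)\leq(1-p)^n\qquad\text{for all }k\ge m\text{ and }n\geq1 .
\end{align*}
In particular, $\mathcal E_{n,k}\to0$ in probability as $\min(n,k)\to\infty$.
\end{theorem}

\begin{proof}
Take $K$, $q$ and $m$ from the proof of Theorem \ref{approx}, with $\mu(K)>1-\varepsilon/2$.

\emph{A margin independent of $k$.} Write $\bs x=(x_1,\dots,x_d)$ and set $x_0=1$. For a nonempty set $T\subset\{0,\dots,d\}$ there are $C_T(h)=\binom{h+|T|-1}{|T|-1}$ monomials of degree exactly $h$ in the variables $x_i$, $i\in T$, and they remain distinct when $x_0=1$. Let $H_{T,h}$ be the sum of their squares, and put
\begin{align*}
s_h=\sum_{T\ne\emptyset}\frac{H_{T,h}}{\sqrt{C_T(h)}} .
\end{align*}
Each summand is nonnegative and has a coefficient vector of norm $1$. For $k\ge m$ let $h=\lfloor(k-m)/2\rfloor$, and define $\bs u_k$ by $\bs u_k\cdot\phi_k=qs_h$. Multiplication by a monomial preserves the norm of a coefficient vector. So, for every $k$, the norm $\|\bs u_k\|$ is at most $2^{d+1}$ times the sum of the absolute values of the coefficients of $q$.

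Fix $\bs x\in K$. Let $w=\max_{0\le i\le d}|x_i|\geq1$ and $T=\{i:|x_i|=w\}$. Then
\begin{align*}
s_h(\bs x)\geq\sqrt{C_T(h)}\,w^{2h},\qquad
\|\phi_k(\bs x)\|^2=H_{\{0,\dots,d\},k}(\bs x)\leq C_T(k)\,w^{2k}\prod_{i\notin T}\frac1{1-x_i^2/w^2}.
\end{align*}
For the second inequality, note that each choice of the exponents outside $T$ has at most $C_T(k)$ completions inside $T$, and sum the geometric series. Now $k-2h\le m+1$, and $C_T(k)/C_T(h)\to2^{|T|-1}$ as $k\to\infty$. Hence $s_h(\bs x)/\|\phi_k(\bs x)\|$ is bounded away from $0$. Since $c(\bs x)q(\bs x)>0$, we get
\begin{align*}
\gamma(\bs x):=\inf_{k\ge m}\frac{c(\bs x)\,\bs u_k\cdot\phi_k(\bs x)}{\|\bs u_k\|\,\|\phi_k(\bs x)\|}>0 .
\end{align*}
Choose $\gamma_0>0$ so that $K'=\{\bs x\in K:\gamma(\bs x)\ge\gamma_0\}$ still has $\mu(K')>1-\varepsilon/2$.

\emph{From the margin to a probability.} Fix $k\geq m$ and generate the direction as $\bs a=\bs g/\|\bs g\|$, where $\bs g$ is a standard Gaussian vector. Write $\bs g=\xi\,\bs u_k/\|\bs u_k\|+\bs v$, where $\xi$ is standard normal and $\bs v$ is an independent standard Gaussian vector in $\bs u_k^\perp$. Let $L=2/\sqrt\varepsilon$ and
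\begin{align*}
B=\{\bs x:|\bs v\cdot\phi_k(\bs x)|\geq L\|\phi_k(\bs x)\|\}.
\end{align*}
By Chebyshev's inequality $E\mu(B)\le L^{-2}=\varepsilon/4$, so $\mu(B)\le\varepsilon/2$ with probability at least $1/2$. If in addition $\xi\ge L/\gamma_0$, then $c(\bs x)\,\bs g\cdot\phi_k(\bs x)>0$ on $K'\setminus B$, a set of measure greater than $1-\varepsilon$. By (\ref{excess}) and independence,
\begin{align*}
p_k(\varepsilon)\geq p:=\tfrac12P(\xi\ge L/\gamma_0)>0 .
\end{align*}
This number does not depend on $k$, and (\ref{draws}) completes the proof.
\end{proof}

The constant $p$ depends on the distribution and may be very small. Its independence of $k$ is nevertheless enough to make the trained classifier consistent, however fast the degree grows.

\begin{corollary}
Let $\hat f$ minimize the training error over $\F$. If $k\to\infty$, $n\to\infty$ and $(\ln n)/N\to0$, then $\Rp(\hat f)\to BE$ in probability, for every distribution of $(\bs X,Y)$.
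\end{corollary}

\begin{proof}
For each $f\in\F$ we have $\Rp(\hat f)\le\Rt(\hat f)+\Delta\le\Rt(f)+\Delta\le\Rp(f)+2\Delta$. Thus $0\le\Rp(\hat f)-BE\le\mathcal E_{n,k}+2\Delta$, and both terms tend to $0$ in probability by Theorems \ref{uniform} and \ref{gen}.
\end{proof}

\end{document}
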